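# State tomography and unitary designs of all orders from global control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random circuits on $k$ qubits in which each layer applies one and the same two-qubit gate to all bonds of a given type. For Haar-random gates or suitable finite gate sets, and $k$ above a constant, we prove a spectral gap that depends neither on $k$ nor on the order of the moment. The result holds for the chain, the square lattice and their analogues in any fixed dimension, with periodic or open boundaries. It also holds for every connected, oriented, properly edge-coloured graph with boundedly many colours and abelian symmetry group, provided each vertex carries two qubits. Such circuits form symmetric $t$-designs in depth $O(kt)$ for every $t$. With a finite gate set they approximate every symmetric unitary, up to one phase per symmetry sector, at the optimal worst-case depth. In depth $O(k)$ they allow for compressed sensing of symmetric low-rank states from the total magnetization alone, and this depth is optimal up to a logarithm. The gates are not required to conserve a particle number.

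## I. Introduction

Tomography of a many-body system requires far more observables than an experiment can measure directly. Ohliger, Nesme and Eisert [1] proposed to generate them by a random circuit followed by one fixed measurement. Their aim was a scheme for optical lattices that never addresses a site. A superlattice selects the bonds, and a laser speckle makes the gates differ from bond to bond. Their depth bound for $k$ sites is $O(k^2\log k)$.

The speckle still carries site-resolved information, since its value at each site enters the reconstruction. One would like to remove it. What remains is a *homogeneous* circuit, whose layers each contain a single gate repeated throughout the system.

The standard theory of random circuits relies on independence between bonds [2–4]. Its strongest gap bound, due to Baer and Haah [4], is constant in every representation of $SU(2^k)$. Anshu *et al.* [5] obtain such a gap from boundedly many generators (see also [6]). Several of these generators are translation invariant, but others act on distinguished qubits.

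Global control has long been known to permit universal computation with the help of a boundary [7, 8]. Hu *et al.* [9] characterize universality for globally controlled open chains, and leave open the efficiency of both compilation and convergence to the Haar measure. Random walks generated by global controls are also considered in [10]. For periodic systems, obstructions to universality are discussed in [11, 12]. Randomized measurements with global control have been analysed for single-qubit rotations [13] and for free fermions [14], where they reveal restricted sets of observables.

In the present work we show that homogeneous circuits have a constant gap *in every representation*, on all the architectures of Definition 1. The gap depends only on the number of bond types and the gate distribution. In particular, the dimension of the lattice, its boundary and its defects matter only through that number and the symmetry group.

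The idea is to let the unknown configuration of half of the qubits serve as an address for the other half. We borrow two main tools. One is the counting argument for relative property (T) of Burger, Shalom and Kassabov [15]; Kazhdan constants were applied to random circuits in [3]. The other is the theorem of Baer and Haah, which we apply to virtual qubits.

Section II introduces the circuits and shows how symmetric Haar-random unitaries enable tomography. Section III replaces these by designs and gives lower bounds on the depth. The gap is proved in Section IV from three conditions, which Section V verifies. Section VI collects the consequences, and Section VII concludes.

## II. Tomography by means of homogeneous evolution

### A. Homogeneous circuits

We consider $k=2m$ qubits $a_j,b_j$, labelled by cells $j\in V$, and put $d=2^k$. A *pattern* is a set of disjoint ordered pairs of qubits. The *layer* $\Lambda_i(u)$ applies the gate $u\in U(4)$ to every pair in the $i$-th pattern.

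**Definition 1 (Architectures).** We consider the following patterns and symmetry groups $\Gamma$.

- *Torus.* $V=\Gamma=\mathbb Z_L^D$. For each $s\in\{0,1\}^D$ there is a pattern $\{(a_{j+s},b_j)\}_j$.
- *Box.* $V=\{1,\dots,L\}^D$. The patterns are the same, with pairs that leave the box omitted, and $\Gamma$ is trivial.
- *Graph.* $V$ is the vertex set of a connected simple graph with oriented, coloured edges. Edges that meet have different colours. One pattern is $\{(a_j,b_j)\}_j$, and each colour gives the pattern of pairs $(b_j,b_l)$ along its edges. The group $\Gamma$ of automorphisms preserving colours and orientations is assumed to be abelian, possibly trivial.

For $D=1$ the first two cases are the brickwork circuit. For $D=2$ they describe the square lattice with four dimer coverings.

Let $K$ be the number of patterns. Throughout, "bounded" and the constants $c,C$ refer to dependence on $K$ only, unless stated otherwise, and $k$ exceeds such a constant.

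In all cases $\Gamma$ permutes the qubits freely, through unitaries $\tau_\gamma$. No pair of a pattern lies within one orbit; for graphs this is because orientations are preserved. An operator is *symmetric* if it commutes with all $\tau_\gamma$. The Hilbert space splits into sectors $\mathcal H_p$, one for each character $p$ of $\Gamma$. Since $\mathrm{Tr}\,\tau_\gamma\le\sqrt d$ for $\gamma\ne0$, their dimensions are
$$d_p=\bar d+O(\sqrt d),\qquad \bar d=d/|\Gamma|.$$
We write
$$\mathbb U=\prod_pU(\mathcal H_p),\qquad \mathbb S=\prod_pSU(\mathcal H_p).$$

If $h$ is a nontrivial Pauli operator on a pair, then $\mathrm{Tr}(\tau_\gamma h)=0$. Indeed, the trace factorizes over the cycles of $\gamma$, and some cycle contains exactly one nontrivial Pauli matrix. Hence layers with gates in $SU(4)$ belong to $\mathbb S$.

### B. A single observable

Let $w_0=k^{-1/2}\sum Z$ be the total magnetization, and write $(A,B)=\mathrm{Tr}(A^\dagger B)$.

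**Theorem 1 (Compressed sensing from the magnetization).** Let $r\le\bar d/16$ and $N\ge Cr\bar d\log d$. Put $w_i=U_i^\dagger w_0U_i$, with $U_1,\dots,U_N$ independent and Haar distributed on $\mathbb S$. With probability at least $1-e^{-cN}$, all symmetric states $\rho,\sigma$ with $\operatorname{rank}\rho\le r$ satisfy
$$\|\sigma-\rho\|_2^2\le \frac{C\bar d}{N}\sum_{i=1}^N(w_i,\sigma-\rho)^2 .$$

*Proof:* We use the small-ball method, as applied to low-rank recovery in [16]. Let $\Delta=(\sigma-\rho)/\|\sigma-\rho\|_2$ range over the admissible differences. For any $\xi,s>0$, Proposition 5.1 of [17] gives, with probability at least $1-e^{-s^2/2}$,
$$\inf_\Delta\Big(\sum_i(w_i,\Delta)^2\Big)^{1/2}\ge\xi\sqrt N\,Q-2W-\xi s .$$
Here $Q=\inf_\Delta\mathbb P(|(w_1,\Delta)|\ge2\xi)$ and $W=\mathbb E\sup_\Delta(N^{-1/2}\sum_i\pm w_i,\Delta)$, with independent random signs.

Each $\Delta$ is traceless with at most $r$ negative eigenvalues, so $\|\Delta\|_1\le2\sqrt r$. The traceless parts $\Delta_p^0$ of its blocks therefore satisfy
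$$\sum_p\|\Delta^0_p\|_2^2\ge1-4r/\min_pd_p\ge1/2 .$$
The blocks of $w_0$ are traceless and have squared 2-norm $\bar d+O(k\sqrt d)$. Thus $(w_1,\Delta)$ is a sum of independent centred variables with variances $\Theta(\|\Delta_p^0\|_2^2/\bar d)$.

Their fourth moments are $O(\|\Delta_p^0\|_2^4/\bar d^2)$. This is because the Weingarten coefficients of order four are $O(d_p^{-4})$ [18], and only permutations without fixed points contribute. The Paley–Zygmund inequality gives $Q\ge c$ for $\xi=c\bar d^{-1/2}$.

Finally, $\|\mathbb Ew_1^2\|\le2$ and $\|w_1^2\|=k$. The matrix Khintchine and Chernoff inequalities [19] give $W\le C\sqrt{r\log d}$. Take $s=\sqrt N Q/2$. ∎

A least-squares fit over symmetric states, which is a convex problem, therefore recovers $\rho$ stably. If $\Gamma$ is trivial, every state is symmetric.

### C. Site-resolved readout

If the readout resolves sites, the state need not be symmetric. Apply $U$ and measure in the computational basis, with outcome $x$. Let $d_*$ be the number of strings with trivial stabilizer in $\Gamma$, and put
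$$J=\bigoplus_p\sqrt{|\Gamma|d_p}\;\mathbb 1_p,\qquad g=JU^\dagger|x\rangle,\qquad \hat\rho=J(gg^\dagger-\mathbb 1)J/d_* .$$
If $x$ has a nontrivial stabilizer, put $\hat\rho=0$ instead. This estimator has the variance scaling of global Clifford shadows [20].

**Theorem 2 (Snapshots).** For Haar-distributed $U\in\mathbb S$, every state $\rho$ and every Hermitian $O$,
$$\|\mathbb E\hat\rho-\rho\|_2\le C\bar d^{-1/2},\qquad \mathbb E\,(O,\hat\rho)^2\le C\|O\|_2^2 .$$

*Proof:* For a fixed $x$ with trivial stabilizer, the blocks $g_p$ are independent and uniform on spheres of radius $\sqrt{d_p}$. Denote this average by $\mathbb E_0$. The Born rule weights it by $d_*\,g^\dagger\sigma g$, where $\sigma=J^{-1}\rho J^{-1}$. The moments of the sphere give
$$\mathbb E\hat\rho=\rho-\bigoplus_p\frac{\rho_{pp}+\mathrm{Tr}(\rho_{pp})\mathbb 1_p}{d_p+1},$$
which proves the first claim.

For Hermitian $A$ we have $\mathbb E_0(g^\dagger Ag-\mathrm{Tr}A)^4\le C\|A\|_2^4$. To see this, write a standard complex Gaussian vector as $h=\bigoplus R_pg_p$. Obtain $A'$ by dividing the off-diagonal blocks of $A$ by $\mathbb ER_p\,\mathbb ER_{p'}\ge\pi/4$. Then $g^\dagger Ag=\mathbb E[h^\dagger A'h\,|\,g]$, and Jensen's inequality reduces the bound to the Gaussian case.

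Apply this bound to $A=\sigma$ and to $A=JOJ/d_*$. Since $d_*\mathrm{Tr}\,\sigma\le2$, Cauchy–Schwarz gives the second claim. ∎

## III. Symmetric unitary $t$-designs

For a probability measure $\nu$ on $\mathbb S$, let
$$\mathcal G_{t,\nu}(Y)=\mathbb E_{U\sim\nu}\,U^{\otimes t}Y(U^\dagger)^{\otimes t},$$
and let $\mathcal G_{t,\rm H}$ be the same channel for the Haar measure on $\mathbb S$. We call $\nu$ an *$\varepsilon$-approximate $t$-design* if $\|\mathcal G_{t,\nu}-\mathcal G_{t,\rm H}\|_{2\to2}\le\varepsilon$. It has *relative error* $\varepsilon$ if $\mathcal G_{t,\nu}$ lies between $(1\pm\varepsilon)\mathcal G_{t,\rm H}$ in the completely positive order.

An $\varepsilon$-approximate design has relative error at most $d^{2t}\varepsilon$. Indeed, the two Choi matrices differ by at most $d^t\varepsilon$ in norm. By Schur orthogonality, that of $\mathcal G_{t,\rm H}$ is at least $d^{-t}$ on its support, which contains the support of the other.

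**Theorem 3 (Tomography from designs).** Theorems 1 and 2 remain true if the Haar measure is replaced by a $d^{-5}$-approximate 4-design.

*Proof:* The first proof uses only the second and fourth moments of $(w_1,\Delta)$ and the matrix $\mathbb Ew_1^2$. These change by $O(d^{-3})$, which is $o(\bar d^{-2})$. In the second proof, summing over the outcomes shows that the first two moments of $(O,\hat\rho)$ change by $O(d^{-2})$ when $\|O\|_2=1$. ∎

With independent gates, designs of fixed order can be built in logarithmic depth [21]. Homogeneous circuits cannot achieve this in any geometry.

**Theorem 4 (Lower bounds).** Consider homogeneous circuits of $n$ layers with arbitrary gates.

(a) If the expectation values of $w_0$ after these circuits distinguish all pure states of a sector, then $n=\Omega(k/\log k)$.

(b) If they support a $t$-design of relative error $1/2$ with $t\le\bar d^{1/2}$, then $n=\Omega(kt/\log(kt))$.

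For a fixed finite gate set, both bounds hold without the logarithm, with constants depending on its size.

*Proof:* The entries of $\Lambda_i(u)^{\otimes t}\otimes\overline{\Lambda_i(u)}^{\otimes t}$ are polynomials of degree at most $kt$ in 32 real variables. Products of $n$ such matrices span a space of dimension at most $[K(kt+1)^{32}]^n$. The same bound holds for the matrices $U^{\otimes t}$. For a finite gate set it becomes $e^{O(n)}$.

In (a), the evolved observables must span at least $2d_p-2$ dimensions, the dimension of the manifold of pure states. In (b), for $\phi\in\mathcal H_p$ the vectors $(U\phi)^{\otimes t}$ must span $\mathrm{Sym}^t\mathcal H_p$, whose dimension is at least $(d_p/t)^t$. ∎

## IV. Approximation of the Haar measure by homogeneous circuits

A *step* of the random circuit is $\Lambda_K(u_K)\cdots\Lambda_1(u_1)$, with the $u_i$ drawn independently from a measure $\nu_2$ on $SU(4)$. Let $\lambda$ be the supremum of $\|\mathbb E_{\nu_2}\pi(u)\|$ over the nontrivial irreducible representations of $SU(4)$.

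The Haar measure has $\lambda=0$. By Bourgain and Gamburd [22], $\lambda<1$ for the uniform measure on a finite inverse-closed set that contains the identity, has algebraic entries and generates a dense subgroup.

**Theorem 5 (Homogeneous random circuits).** For every $K$ there are $c_K>0$ and $k_0$ with the following property. On any architecture of Definition 1 with $K$ patterns and $k\ge k_0$ qubits, a random step $U$ satisfies
$$\|\mathbb E\,\pi(U)\|\le1-c_K(1-\lambda)$$
for every nontrivial irreducible representation $\pi$ of $\mathbb S$.

The proof occupies the rest of this section.

### A. Conditions on the architecture

Write basis vectors as $|a,b\rangle$ with $a,b\in\Sigma=\mathbb F_2^V$. A unitary is *short* if it is a product of boundedly many layers. Every architecture contains the pattern $\{(a_j,b_j)\}$. Uniform rotations of either species are therefore short, and so is the exchange of the species.

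Let $R(a)$ be a symmetric $V\times V$ matrix with entries in $\{0,1\}$ that depends $\Gamma$-equivariantly on $a$. Define
$$G_R|a,b\rangle=i^{\,b^TR(a)b}|a,b\rangle,$$
with the exponent computed over the integers. Elsewhere, $R$ is regarded as a matrix over $\mathbb F_2$. It acts on equivariant maps $f:\Sigma\to\Sigma$ by $(Rf)(a)=R(a)f(a)$.

Section V establishes the following conditions.

**(C1)** There is a $\Gamma$-invariant set $\mathcal P\subset\Sigma$ of *primitive* strings, on which $\Gamma$ acts freely. Every other string is constant on the classes of one of at most $m$ fixed partitions of $V$. The classes of each partition have a common size, at least two. Distinct partitions into pairs have no pair in common.

**(C2)** There is a bounded list of matrices $R$, including the identity, with $G_R$ short. Let $\mathcal M$ be the span of the maps $R_1\cdots R_l\mathbf 1$, where $l\ge0$ and $\mathbf 1$ is the constant all-ones map. Then $\mathcal M$ contains every equivariant map that vanishes outside $\mathcal P$.

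**(C3)** There is a connected simple graph on $V$ of bounded degree, whose edges are covered by boundedly many sets $E_i$, such that
$$\exp\Big(i\theta\sum_{jl\in E_i}s_{jl}(a)Z_{b_j}Z_{b_l}\Big)$$
is short for all $\theta$, for some signs $s_{jl}(a)$.

By (C1), at most $m2^{m/2}$ strings are not primitive.

### B. Tame sets

For a finite-dimensional unitary representation $\pi$ of $\mathbb U$ and a unit vector $v$, put
$$\epsilon(v)=\sup_{i,\;u\in U(4)}\|\pi(\Lambda_i(u))v-v\| .$$

**Definition 2 (Tameness).** A subset of $\mathbb U$ is *tame* if its elements satisfy $\|\pi(U)v-v\|\le C\sqrt{\epsilon(v)}$ for all $\pi$ and $v$.

Short unitaries are tame. Inverses and bounded products of tame sets are tame. Our goal is to show that $\mathbb S$ is tame.

For a subspace $I$, the group $SU(I)$ acts trivially on $I^\perp$. A set of basis vectors is identified with its span.

**Lemma 1 (Enlarging tame sets).**

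(a) Suppose a torus contains a random closed subgroup that is always tame, with a uniform constant. If each nontrivial character is nontrivial on this subgroup with probability at least $c$, the torus is tame.

(b) A product of any number of copies of $SU(2^l)$, $l\ge3$, is tame if its even and odd brickwork layers are tame. Here the $SU(4)$ gates may differ between bonds and between copies.

(c) If $I,J$ have commuting projectors and $2\dim(I\cap J)>\dim J$, then $SU(I+J)=SU(I)\,SU(J)\,SU(I)$.

*Proof:* (a) The vector $v$ is within $C\sqrt{\epsilon(v)}$ of its average over each subgroup. Decompose $v$ into characters and average the squared distance over the subgroups. This bounds the weight of the nontrivial characters by $C\epsilon(v)$.

(b) We use Theorem 1.3(3) of [4]. In every representation of $SU(2^l)$ that is trivial on the centre, the average over one Haar-random even layer and one Haar-random odd layer has norm at most $1-2^{-53}$ on the complement of the invariant vectors.

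Let $v$ be a unit vector in a nontrivial irreducible representation of $SU(2^l)$. Apply this theorem to $vv^\dagger$ in the conjugation representation. The invariants there are the multiples of the identity, at distance at least $1/\sqrt2$ from $vv^\dagger$. Some layer therefore moves $v$ by at least $c$.

Equivalently, the projectors $\Pi_e,\Pi_o$ onto the vectors fixed by the two layer groups satisfy $2-\Pi_e-\Pi_o\ge c$. A nontrivial irreducible representation of the product has a nontrivial tensor factor, so it obeys the same inequality. Decomposing an arbitrary representation into irreducible ones proves (b).

(c) Put $F=(I+J)\ominus I$ and let $U\in SU(I+J)$. Some $u\in SU(I)$ moves the projection of $UF$ onto $I$ into $I\cap J$. Then $uUF\subset J$, so some $u'\in SU(J)$ makes $u'uU$ the identity on $F$. Hence $u'uU\in SU(I)$. The spare dimensions allow the determinants to be adjusted. ∎

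We use (c) mostly in the following form. Suppose $X$ is large and $SU(X_0\times Y)$ is tame for all $X_0\subset X$ of one size $s\ge|X|/2$. Then $SU(X\times Y)$ is tame, since we can add up to $\lfloor s/3\rfloor$ elements at a time. For products of such groups the argument applies factor by factor.

### C. Controlled Pauli operators

For $f\in\mathcal M$ define
$$X_f|a,b\rangle=|a,b+f(a)\rangle,\qquad Z_f|a,b\rangle=(-1)^{f(a)\cdot b}|a,b\rangle .$$
Let $\Phi\subset\mathbb U$ be the group of diagonal unitaries whose phases depend only on $a$. A typical $f$ has exponential circuit complexity. Nevertheless, the following bound is uniform in $f$.

**Lemma 2 (Addressing by the configuration).** There are $\Theta_f\in\Phi$ such that the set of all $\tilde X_f=\Theta_fX_f$, $f\in\mathcal M$, is tame.

*Proof:* Let $\mathcal C$ be the bounded set of short unitaries consisting of the $G_R$, of $X_{\mathbf 1}$ and $Z_{\mathbf 1}$, and of the Hadamard transform $H$ on all $b$ qubits. These commute with $\Phi$, as do all $X_f,Z_f$. Assume first that $v$ lies in a joint eigenspace of $\pi(\Phi)$, and put $\eta=\max_{U\in\mathcal C}\|\pi(U)v-v\|$.

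We remove the phases by passing to the conjugation representation, a standard device for central extensions (cf. [23]). On the operators on this eigenspace, conjugation by $\pi(X_fZ_g)$ represents the abelian group $\mathcal M^2$. Its characters are $(-1)^{\alpha(f)+\beta(g)}$, with $\alpha,\beta$ linear functionals. Let $\mu(\alpha,\beta)$ be the squared 2-norm of the corresponding component of $vv^\dagger$. This is a probability measure.

We have $G_RX_fG_R^\dagger\in\Phi X_fZ_{Rf}$, and $G_R$ commutes with $Z_g$. Conjugation by $G_R$ and by $H$ thus permutes the components according to
$$(\alpha,\beta)\mapsto(\alpha+\beta\circ R,\ \beta),\qquad(\alpha,\beta)\mapsto(\beta,\alpha).\tag{1}$$
These conjugations move $vv^\dagger$ by at most $2\eta$. Each map in (1) therefore changes the measure of any set by at most $4\eta$.

Let $\ell(\alpha)$ be the least $l$ for which some $\alpha(R_1\cdots R_l\mathbf 1)$ is nonzero, and put $\ell(0)=\infty$. If $\ell(\alpha)\ne\ell(\beta)$, then $\ell(\alpha+\beta)$ is their minimum. If $0<\ell(\beta)<\infty$, the first letter $R_\beta$ of a shortest word satisfies $\ell(\beta\circ R_\beta)<\ell(\beta)$.

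Divide the nonzero pairs into sets $S_<,S_=,S_>$ by comparing $\ell(\alpha)$ with $\ell(\beta)$. Let $S_0$ be the set where one of the two lengths is zero. Since $X_{\mathbf 1},Z_{\mathbf 1}\in\mathcal C$, we have $\mu(S_0)\le2\eta^2$.

The map $(\alpha,\beta)\mapsto(\alpha+\beta\circ R_\beta,\beta)$ injects $(S_>\cup S_=)\setminus S_0$ into $S_<$. It is pieced together from boundedly many maps (1), so
$$\mu(S_>)+\mu(S_=)\le\mu(S_<)+C\eta .$$
The swap in (1) gives $|\mu(S_<)-\mu(S_>)|\le4\eta$, and hence $\mu(S_=)\le C\eta$. The map (1) with $R=\mathbb 1$ sends $S_>$ into $S_=$. Thus all three sets have measure at most $C\eta$.

Consequently $|\langle v,\pi(X_f)v\rangle|^2\ge1-C\eta$ for every $f$. Up to an error $C\sqrt\eta$, the vector $v$ is an eigenvector of $\pi(X_f)$. The eigenvalue cancels in the commutator
$$Y_f=G_{\mathbb 1}X_fG_{\mathbb 1}^\dagger X_f^\dagger\in\Phi Z_f,$$
so that $\|\pi(Y_f)v-v\|^2\le C\eta$.

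For general $v$, let $v_\chi$ be its components in the eigenspaces of $\pi(\Phi)$. By Cauchy–Schwarz,
$$\|\pi(Y_f)v-v\|^2\le C\sum_\chi\|v_\chi\|\Big(\sum_{U\in\mathcal C}\|\pi(U)v_\chi-v_\chi\|^2\Big)^{1/2}\le C\epsilon(v).$$
Take $\tilde X_f=HY_fH$. ∎

### D. All controlled unitaries

Choose a set $\mathcal N$ of representatives of the orbits in $\mathcal P$. Consider symmetric unitaries that are diagonal in $a$ and trivial for $a\notin\mathcal P$. They correspond to arbitrary families $(U_y)_{y\in\mathcal N}$ of unitaries on the $b$ qubits. Let
$$\mathbb G_a=\prod_{y\in\mathcal N}SU(2^m)$$
be the subgroup with all determinants equal to one. Define $\mathbb G_b$ by exchanging the species.

**Lemma 3 (Controlled unitaries).** $\mathbb G_a$ and $\mathbb G_b$ are tame.

*Proof:* By (C2), the values $f(y)$, $y\in\mathcal N$, may be prescribed freely, with $f=0$ outside $\mathcal P$. The group commutator of $\exp(i\theta\sum_jZ_{b_j})$ with $\tilde X_f$ is
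$$\exp\Big(2i\theta\sum_jf_j(a)Z_{b_j}\Big).$$
For each $f$ this is a tame circle in the torus of $Z$ rotations with independent angles $\theta_j(y)$. A nonzero integer vector has nonzero inner product with a random $0/1$ vector with probability at least $1/2$. Lemma 1(a) therefore makes the torus tame. Conjugation by $H$ and Euler angles give arbitrary $SU(2)$ gates, independently for all $j$ and $y$.

Next, take the commutator of the unitary in (C3) with $\tilde X_f$. It doubles the angle on the edges cut by $f(a)$ and removes all other edges. Fix an induced matching contained in $E_i$, and select any subset of it for each $y$. Let $f(y)$ mark one endpoint of each selected edge, and let $f'(y)$ mark the other. Two successive commutators retain exactly the selected edges. Lemma 1(a) now gives $ZZ$ rotations with independent angles on the matching.

Every element of $SU(4)$ is a product of single-qubit gates and three $ZZ$ rotations [24]. Since the degree is bounded, every matching is a bounded union of induced matchings, each within one $E_i$. Arbitrary $y$-dependent $SU(4)$ gates on any fixed matching are therefore tame.

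The vertices of a connected graph can be ordered so that consecutive ones have distance at most three [25]. In a brickwork layer along this order, the connecting paths fall into boundedly many classes of vertex-disjoint paths. Routing with $e^{i\pi/4}\mathrm{SWAP}\in SU(4)$ shows that these layers are tame. Lemma 1(b) gives $\mathbb G_a$, and exchanging the species gives $\mathbb G_b$. ∎

### E. Independent unitaries in the sectors

Put $\Omega=\mathcal N\times\Sigma$. Every $(a,b)$ with $a\in\mathcal P$ is uniquely $\gamma\cdot(y,b')$ with $(y,b')\in\Omega$. The span of these strings is thus
$$\mathbb C^\Gamma\otimes\mathbb C^\Omega=\bigoplus_p\mathbb C^\Omega,$$
with one copy of $\mathbb C^\Omega$ in each sector.

**Lemma 4 (Primitive strings).** The group $\prod_pSU(\Omega)$ is tame.

*Proof:* We first treat the subgroup $\mathbb 1\otimes SU(\Omega)$, which acts identically in all sectors.

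Choose $\mathcal N_0\subset\mathcal N$ whose size is a power of two exceeding $|\mathcal N|/2$, and choose $\Sigma_0\subset\mathcal P$ of size $2^{m-1}$. Regard $\mathcal N_0\times\Sigma_0$ as a line of virtual qubits made of two registers. Three kinds of operation on this subspace are tame:

- A special unitary on the second register belongs to $\mathbb G_a$.
- A $ZZ$ rotation across the cut belongs to $\mathbb G_a$.
- A special unitary $u$ on the first register belongs to $\mathbb G_b$. It leaves the primitive string $b=\gamma b'$ unchanged, and for fixed $b$ it is a direct sum of copies of $u$ and an identity.

All brickwork layers are bounded products of these, so $SU(\mathcal N_0\times\Sigma_0)$ is tame by Lemma 1(b). Conjugation by $\mathbb G_a$ replaces $\Sigma_0$ by any subset of $\Sigma$ of the same size. Two uses of Lemma 1(c) give $\mathbb 1\otimes SU(\Omega)$. Below we may conjugate by any element of $\mathbb 1\otimes U(\Omega)$, since its overall phase cancels.

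We now construct an operation that distinguishes the sectors. Identify at least three quarters of $\mathcal N$ with a set $\Gamma\times\mathcal N'$, where $|\mathcal N'|$ is even. Let $g(y)\in\Gamma$ be the first coordinate on this set and zero elsewhere.

Consider the permutation $(\gamma y,b)\mapsto((\gamma+g(y))y,b)$, applied when $b\in\mathcal P$. For each $b$ it is even, so it belongs to $\mathbb G_b$. It translates the relative string $b'$ by $-g(y)$. This translation can be undone by an even permutation of $\Omega$.

The resulting tame operation adds $g(y)$ to $\gamma$ on the set
$$\Omega_1=\Gamma\times\mathcal N'\times\mathcal P,\qquad|\Omega_1|\ge|\Omega|/2,$$
and does nothing else. In sector $p$ it multiplies by the character $p$ of the first coordinate. A Fourier transform of this coordinate turns it into a tame operator $\bigoplus_pT_p$. Here the $T_p$ are permutations of $\Omega$ that form a free action of the dual group on $\Omega_1$ and fix all other points.

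Let $\mathbb T$ be the diagonal torus of $\prod_pSU(\Omega)$. For each permutation $\sigma$ of $\Omega$, it contains the tame subgroup
$$\mathbb T_\sigma=\Big\{\bigoplus_p(\sigma T_p)\,z\,(\sigma T_p)^{-1}:\ z\in SU(\Omega)\text{ diagonal}\Big\}.$$
A nontrivial character of $\mathbb T$ is given by integers $\kappa(p,x)$ with $\kappa(p_0,x_1)\ne\kappa(p_0,x_2)$ for some $p_0,x_1,x_2$. It is trivial on $\mathbb T_\sigma$ exactly if the function
$$s_\sigma(x)=\sum_p\kappa(p,\sigma T_px)$$
is constant.

Choose $\sigma$ uniformly. With probability at least $1/5$, the points $\sigma^{-1}x_1$ and $\sigma^{-1}x_2$ lie in different orbits within $\Omega_1$. This event is preserved by the involution $\sigma\mapsto\sigma'=(x_1\,x_2)\sigma$. On it, $s_{\sigma'}-s_\sigma$ is nonzero at $T_{p_0}^{-1}\sigma^{-1}x_1$ and sums to zero over $\Omega$. At least one of $s_\sigma,s_{\sigma'}$ is therefore not constant. The character is thus nontrivial on $\mathbb T_\sigma$ with probability at least $1/10$, and $\mathbb T$ is tame by Lemma 1(a).

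Finally, take any $\Omega_0\subset\Omega$ whose size is a power of two exceeding $|\Omega|/2$. A brickwork layer on $\Omega_0$ with $p$-dependent gates is a bounded product of $p$-independent conjugates of elements of $\mathbb T$, by the decomposition of $SU(4)$ used above. Parts (b) and (c) of Lemma 1 complete the proof. ∎

### F. Strings that provide no address

Non-primitive strings are rare, but an operator norm bound cannot ignore them. For $\beta\in\{X,Y,Z\}$, let $P^\beta$ project onto the non-primitive strings of the $a$ qubits in the eigenbasis of $\beta$. These projectors are symmetric.

**Lemma 5 (Uncertainty relation).** $\sum_\beta(\mathbb 1-P^\beta)\ge1/2$.

*Proof:* We work on the $a$ qubits. For a partition $\alpha$ from (C1), let $P_\alpha^\beta$ project onto the strings that are constant on its classes. For $\alpha\ne\alpha'$ and $\beta\ne\beta'$ we claim that
$$\|P_\alpha^\beta P_{\alpha'}^{\beta'}\|^2\le2^{-m/6}.$$

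If one partition has classes of size at least three, this follows from the unbiasedness of the bases, since $\mathrm{Tr}(P_\alpha^\beta P_{\alpha'}^{\beta'})\le2^{m/3+m/2-m}$.

Otherwise the partitions are disjoint perfect matchings, whose union has at most $m/4$ cycles. The projector $P_{\alpha'}^{\beta'}$ is the average of $2^{m/2}$ Pauli operators. Only those supported on unions of cycles survive compression by $P_\alpha^\beta$. This gives the bound $2^{-m/4}$.

Assign each non-primitive string to one partition. This yields orthogonal decompositions $P^\beta=\sum_\alpha Q_\alpha^\beta$ with $Q_\alpha^\beta\le P_\alpha^\beta$. Put $Q_\alpha=\sum_\beta Q_\alpha^\beta$. For distinct $j,l$ in one class of $\alpha$,
$$Q_\alpha\le(3+X_jX_l+Y_jY_l+Z_jZ_l)/2\le2 .$$
For $\alpha\ne\alpha'$, the claim gives $\|Q_\alpha Q_{\alpha'}\|\le6\cdot2^{-m/12}$. By the Cotlar–Stein inequality,
$$\Big\|\sum_\beta P^\beta\Big\|\le\max_\alpha\sum_{\alpha'}\|Q_\alpha Q_{\alpha'}\|^{1/2}\le2+\sqrt6\,m\,2^{-m/24}\le5/2 .\qquad∎$$

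**Lemma 6 (The full group).** $\mathbb S$ is tame.

*Proof:* Fix a sector, and let $E_\beta$ be the kernel of $P^\beta$ in it. Lemma 4 and uniform basis changes make the products over all sectors of the groups $SU(E_\beta)$ tame. It suffices to write $SU(\mathcal H_p)$ as a bounded product of these three groups, in an order independent of $p$.

Put $E=\bigcap_\beta E_\beta$, $F=\mathcal H_p\ominus E$ and $F_\beta=E_\beta\ominus E$. We have $\dim F\le3m2^{3m/2}=o(d_p)$. Lemma 5 gives $\sum_\beta P_{F_\beta}\ge1/2$ on $F$.

Apply the three projectors $\mathbb 1-P_{F_\beta}$ successively to a unit vector $x\in F$, obtaining $x_1,x_2,x_3$. The squared lengths of the three increments sum to $1-\|x_3\|^2$. If $\beta$ is the $i$-th basis, then
$$\|P_{F_\beta}x\|^2\le\|x-x_i\|^2\le3(1-\|x_3\|^2).$$
Summing over $\beta$ gives $\|x_3\|^2\le17/18$. Thirteen repetitions reduce the squared norm below $1/2$.

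Each of these 39 projections can be realized by an element of $SU(E_\beta)$ that exchanges $F_\beta$, up to a sign, with a fresh subspace of $E$. The product $g$ of these elements satisfies $\|P_FgP_F\|^2\le1/2$.

Put $F'=gF$, and split each $x\in F$ as $Ax+Bx$ along $F'$ and $F'^\perp$. Then $\|Ax\|\le\|Bx\|$. The formula
$$\langle Bx,WBx'\rangle=-\langle Ax,Ax'\rangle$$
therefore defines a contraction $W$ on $BF$. Dilate it to a unitary $h\in SU(F'^\perp)=g\,SU(E)\,g^\dagger$, for which there is ample room. By construction $hF\perp F$.

Lemma 1(c), applied to $E$ and $hE$, now writes $SU(\mathcal H_p)$ as $SU(E)\cdot hSU(E)h^\dagger\cdot SU(E)$. ∎

### G. The gap

*Proof of Theorem 5:* Extend $\pi$ to $\mathbb U$, and let $v$ be a unit vector. Apply Lemma 6 to $vv^\dagger$ in the conjugation representation, where global phases act trivially. The average of $vv^\dagger$ over $\mathbb S$ is $\mathbb 1/\dim\pi$, at distance at least $1/\sqrt2$. Hence some layer with an $SU(4)$ gate moves $v$ by at least $c$.

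Let $\Pi_i$ project onto the vectors fixed by $\Lambda_i(SU(4))$. We have shown that
$$\max_i\|(1-\Pi_i)v\|\ge c .$$

The operator $A_i=\mathbb E\,\pi(\Lambda_i(u))$ is the identity on the range of $\Pi_i$ and has norm at most $\lambda$ on its complement. Put $v_0=v$, $v_i=A_iv_{i-1}$ and $\delta_i=\|(1-\Pi_i)v_{i-1}\|$. Since $\|v_i-v_{i-1}\|\le2\delta_i$, we obtain $c\le2\sum_i\delta_i$. Therefore
$$1-\|v_K\|^2\ge(1-\lambda^2)\sum_i\delta_i^2\ge\frac{(1-\lambda^2)c^2}{4K}.\qquad∎$$

## V. Lattice systems

It remains to verify (C1)–(C3). In each case, $\mathcal R$ denotes the $\mathbb F_2$-algebra generated by the chosen matrices $R$, so that $\mathcal M=\mathcal R\mathbf 1$.

### A. Tori and boxes

Fix a coordinate direction $e$, and let $A$ be the layer of CNOT gates from $b_j$ to $a_{j+e}$. Conjugation by $A$ turns $\sum_jZ_{a_j}Z_{b_j}$ into $\sum_jZ_{a_j}Z_{b_{j-e}}Z_{b_j}$. In the box, the terms on one face contain only one $b$ qubit. They are cancelled by multiplying the evolution with its conjugate under $X_{\mathbf 1}$. This proves (C3) for the nearest-neighbour graph of the cells.

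Let $B$ be the layer of controlled-$Z$ gates on the pairs $(a_j,b_j)$. Then $ABAB=G_{\Delta_e}$, where $\Delta_e$ is the adjacency matrix in direction $e$. We include $\mathbb 1$ and all $\Delta_e$ in the list.

*Box.* All strings are declared primitive, so (C1) is empty. Add to the list $\mathrm{diag}(a_j)$ and the diagonal indicators of $j+e\in V$. Each of the corresponding $G_R$ is a single layer.

The adjacency matrix of a path and the projector onto an endpoint generate all matrices, because the endpoint is a cyclic vector. Thus $\mathcal R$ contains all constant matrices. Together with $\mathrm{diag}(a_j)$ they generate all matrix-valued functions of $a$. This proves (C2).

*Torus.* Let $\mathcal P$ consist of the strings with trivial stabilizer. The partitions into cosets of nontrivial cyclic subgroups give (C1).

Conjugation by the swap layer of offset $s'$ turns a layer of offset $s$ into one of offset $2s'-s$. Layers with any offset $s\in\{-1,0,1\}^D$ are therefore short. Add the corresponding matrices $\mathrm{diag}(a_{j+s})$ to the list.

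Let $x$ be the shift in direction $e$, so that $\Delta_e=x+x^{-1}$. For a diagonal $P$ put $P_i=x^iPx^{-i}$. We claim that $P_{-1},P_0,P_1\in\mathcal R$ implies $P_i\in\mathcal R$ for all $i$.

Indeed, the idempotent $E=P_1(1+P_{-1})$ satisfies
$$E\Delta_eP_0=Ex,\qquad P_0\Delta_eE=x^{-1}E .$$
The recursion $x^{i+1}+x^{i-1}=x^i\Delta_e$ then puts all $Ex^i$ and $x^iE$ in $\mathcal R$. Hence $\mathcal R$ contains $x^iEx^{-i}=P_{i+1}(1+P_{i-1})$. Repeating the argument with $1+P$ and adding gives $P_{i+1}+P_{i-1}\in\mathcal R$, which proves the claim.

Applying the claim in one direction after another gives $\mathrm{diag}(a_{j+s})\in\mathcal R$ for every $s$. Every equivariant map has the form $f_j(a)=\varphi((a_{j+s})_s)$ for a polynomial $\varphi$. This proves (C2).

### B. Graphs

Condition (C3) holds with the colour classes as the sets $E_i$.

The list consists of $\mathbb 1$, of $\mathrm{diag}(a_j)$, and, for each colour, of its adjacency matrix $\sigma_i$ and the diagonal indicator of the tails of its edges. Each $G_R$ is a single layer.

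The diagonal elements of $\mathcal R$ form a unital algebra of functions of $(a,j)$. Write $(a,j)\sim(a',j')$ if no function in this algebra separates the two pairs. The algebra contains every function that is constant on the equivalence classes.

It also contains $\sigma_i^2$ and is closed under $P\mapsto\sigma_iP\sigma_i$. Equivalent pairs therefore have the same bit, the same incident colours and orientations, and equivalent neighbours along each colour.

Call $a$ primitive if the pairs $(a,j)$, $j\in V$, are pairwise inequivalent. All functions in the algebra are $\Gamma$-invariant, so this set is invariant and its strings have trivial stabilizers.

Suppose $a$ is primitive and $(a,j)\sim(a',j')$. By connectivity, each $l'$ has a partner $l$ with $(a,l)\sim(a',l')$, and this partner is unique. The map $l'\mapsto l$ respects colours and orientations. It is onto, again by connectivity. It is therefore an element of $\Gamma$ that carries $a'$ to $a$. The class of $(a,j)$ is thus its $\Gamma$-orbit, which proves (C2).

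If $a$ is not primitive, $\sim$ induces a nontrivial equivalence relation on $V$ that is compatible with the coloured, oriented edges. By connectivity, the classes of any compatible relation have equal size. Fix $j_0\in V$. The string $a$ is constant on the classes of the smallest compatible relation joining $j_0$ to some $l\ne j_0$, and there are fewer than $m$ such relations. A compatible partition into pairs is determined by any one of its pairs. This proves (C1), and completes the proof of Theorem 5.

## VI. Depth of designs, tomography and compilation

**Theorem 6 (Consequences of the gap).** In the setting of Theorem 5, let $\lambda<1$, and allow the constants to depend on the gate distribution.

(a) For every $t$, the circuit is an $\varepsilon$-approximate $t$-design after $O(\log(2/\varepsilon))$ steps. It has relative error $\varepsilon$ after $O(kt+\log(1/\varepsilon))$ steps.

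(b) Theorems 1 and 2 hold for circuits of $O(k)$ steps.

(c) For a finite gate set and $\varepsilon$ below a constant, every element of $\mathbb S$ is within $\varepsilon$ in operator norm of a homogeneous circuit with
$$O\big(d^2|\Gamma|^{-1}\log(1/\varepsilon)\big)$$
layers. Some elements require this many, up to a constant factor.

*Proof:* Put $\delta=c_K(1-\lambda)$. After $n$ steps, Theorem 5 gives $\|\mathcal G_{t,\nu}-\mathcal G_{t,\rm H}\|_{2\to2}\le(1-\delta)^n$. Parts (a) and (b) follow from Section III.

For (c) we use the argument of Harrow, Recht and Chuang [26]. Let $B\subset\mathbb S$ be the ball of radius $\varepsilon/2$ around the identity. A volume bound on the covering number shows that its Haar measure is
$$\mu\ge(1+4/\varepsilon)^{-2\sum_pd_p^2}.$$
Let $g$ be a random circuit of $n$ steps and let $U\in\mathbb S$. The gap on $L^2(\mathbb S)$ shows that the expected measure of $gB\cap UB$ is at least $\mu^2-(1-\delta)^n\mu$. This is positive for the stated $n$, and then some circuit satisfies $\|g-U\|\le\varepsilon$.

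Conversely, an $\varepsilon$-net of $U(d_p)$ has at least $(c/\varepsilon)^{d_p^2}$ elements [27]. The group $\mathbb U$ is obtained from $\mathbb S$ by adjoining only $|\Gamma|$ phases, and there are $e^{O(n)}$ circuits of $n$ layers. This gives the lower bound. ∎

By Theorem 4, the depth for tomography from the magnetization is optimal for finite gate sets. The same is true of the depth $O(kt)$ for $t\le\bar d^{1/2}$. For continuous gates, an optimal choice of the circuits can gain at most a logarithmic factor over the random choice. Within the homogeneous model, this answers for the depth the question of random versus optimized gates raised in [1].

## VII. Conclusion

We have shown that a constant spectral gap in every representation requires neither addressing nor spatial randomness, on lattices of any fixed dimension and on a broad class of graphs. Lattice symmetry and one determinant per sector are the only obstructions. For two-level atoms in a superlattice with full, uniform control of the dimers, the speckle of [1] can be omitted, and linear depth suffices for tomography.

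The result has several limits. The constants are far from practical. Theorem 1 counts expectation values for general low-rank states, so the number of settings and the required precision are exponential in $k$. Theorem 2 makes no claim about the cost of post-processing. The proof uses gates that change the magnetization, and it does not cover the number-conserving Bose–Hubbard gates of [1]. Finally, Lemma 4 uses that $\Gamma$ is abelian. Conserved charges and non-abelian lattice symmetries remain open.
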